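# Randomization and offline optimization in *infinite* spaces. Random queries beat mirror descent by a cube root.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that randomization speeds up first-order minimization of convex Lipschitz functions polynomially, and we determine the largest possible speed-up at fixed accuracy. There are sets on which $O(D^{1/3})$ noisy subgradients suffice, while every deterministic method needs $D$ exact ones. On no set is the gap more than cubic. A polynomial gap persists on unit balls of normed spaces.

Online convex optimization in a Banach space is governed by martingale inequalities, and mirror descent is nearly optimal for it in every symmetric geometry [ST10; SST11]. Meza Lopez [Mez] studies this for Unified Mirror Descent [JKM20] in spaces where type and martingale type agree, and asks how far that agreement extends. We study what becomes of mirror descent as an *optimization* method when independent sums and martingales behave differently.

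The earlier evidence suggested that it remains optimal. On high-dimensional $\ell_p$ balls it is optimal up to logarithms, even among randomized methods [NY83; BGP17]. Sridharan [Sri12] extended this to a large class of geometries, and asked whether the fat-shattering dimension determines oracle complexity in general. Recently [BGMM26] bounded the complexity by the sequential fat-shattering dimension, and showed that the two dimensions nearly agree for $\ell_p/\ell_q$ problems. Randomization is known to help for finite sums [WS16] and for nonconvex functions [JKL+23]. We know of no earlier polynomial separation for a single convex Lipschitz function with a first-order oracle. We prove one, with the optimal exponent. It also shows that neither dimension determines the randomized complexity.

Our algorithm combines randomized smoothing, mini-batches and acceleration, as in [DBW12]. That combination, like the method of [BJL+19], was used to reduce the number of parallel *rounds*. Here it reduces the total number of *queries*. We use the accelerated schemes of [Nes05; Lan12], and the observation of [dA08] that gradient errors measured against the feasible set do not accumulate. Our hard functions are maxima of shifted linear forms, following [NY83; Nem94; DG20]. The exponent $1/3$ already appears in the parallel lower bound of [Nem94].

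## 1 First-order optimization in Banach spaces

Let $\mathcal B$ be a real Banach space, and let $\mathcal X$ be a weakly compact, convex, symmetric subset of its unit ball. Let $cvx$ be the class of convex $1$-Lipschitz functions on $\mathcal B$.

**1.1.** *The adversary fixes $f\in cvx$. For each round $t\in[n]$:*

1. *The learner queries a point $x_t\in\mathcal B$.*
2. *An oracle for $f$ answers the query.*

*The learner then outputs $\hat x\in\mathcal X$. Its error is $f(\hat x)-\min_{\mathcal X}f$.*

The *exact* oracle returns $f(x_t)$ and $\partial f(x_t)$. A *stochastic* oracle is a Markov kernel, fixed together with $f$. It returns only a random $\xi_t\in\mathcal B^*$ with $\|\xi_t\|_*\le1$ and mean in $\partial f(x_t)$. We denote the least $n\ge1$ for which the minimax expected error is at most $\varepsilon$ by

- $N_{\rm det}(\mathcal X,\varepsilon)$, for deterministic learners with the exact oracle;
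- $N_{\rm ran}(\mathcal X,\varepsilon)$, for randomized learners with the exact oracle;
- $N_{\rm sto}(\mathcal X,\varepsilon)$, for randomized learners with the worst stochastic oracle.

The value of the online problem is

$$\mathcal V_n(\mathcal X):=\inf_{\mathcal A}\ \sup_{\|\xi_t\|_*\le1}\ \max_{u\in\mathcal X}\ \sum_{t=1}^n\langle\xi_t,\mathcal A_t(\xi_{1:t-1})-u\rangle ,$$

where the maps $\mathcal A_t$ take values in $\mathcal X$. Allowing all costs in $cvx$ gives the same value [ABRT08]. Let $N_{\rm on}(\mathcal X,\varepsilon)$ be the least $n\ge1$ with $\mathcal V_n(\mathcal X)\le\varepsilon n$. Feeding subgradients to an online algorithm and averaging its iterates gives the last inequality in

$$N_{\rm ran}\le\min(N_{\rm det},N_{\rm sto})\le\max(N_{\rm det},N_{\rm sto})\le N_{\rm on}.\tag{1}$$

Our question is how far apart these four numbers can be.

Throughout, $|\cdot|$ is the Euclidean norm and $r_1,r_2,\dots$ are independent Rademacher signs. The letters $c,C$ denote positive constants that depend only on their subscripts.

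## 2 Preliminaries

### 2.1 Convexity

**Definition 1** (Clarkson norm)**.** *For $q\ge2$, a norm $\|\cdot\|_\circ$ is $q$-Clarkson if for all $x,y$*

$$\Big\|\frac{x+y}2\Big\|_\circ^q+\Big\|\frac{x-y}2\Big\|_\circ^q\le\frac{\|x\|_\circ^q+\|y\|_\circ^q}2 .$$

Euclidean norms are $2$-Clarkson, and the norm of $\ell_q$ is $q$-Clarkson. Further examples come from interpolation with a Hilbert space [Pis79].

**Lemma 1.** *Let $(a_v)$ be finitely many unit vectors in $\mathbb R^d$, let $\|x\|_0:=\max\{\max_v|\langle a_v,x\rangle|,\ d^{-1/2}|x|\}$, and let $q>2$. There is a $q$-Clarkson norm on $\mathbb R^d$ with*

$$\|x\|_0\le\|x\|_\circ\le\min\{|x|,\ d^{1/q}\|x\|_0\}.$$

*Proof.* The formula for $\|\cdot\|_0$ defines a normed space $X_0$ on $\mathbb C^d$. Let $X_1$ be Euclidean $\mathbb C^d$, let $\theta=2/q$, and let $\|\cdot\|_\circ$ be the norm of the complex interpolation space $X_\theta$. Since $\|x\|_0\le|x|\le\sqrt d\|x\|_0$, we have $\|x\|_0\le\|x\|_\circ\le\|x\|_0^{1-\theta}|x|^\theta$, and the stated bounds follow.

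The map $(x,y)\mapsto\frac12(x+y,x-y)$ has norm at most $1$ on $\ell_\infty^2(X_0)$ and norm $2^{-1/2}$ on $\ell_2^2(X_1)$. By [BL76, Theorems 4.1.2 and 5.1.2] it has norm at most $2^{-1/q}$ on $\ell_q^2(X_\theta)$. This is Definition 1. Finally, restrict the norm to $\mathbb R^d$. □

### 2.2 Regularizers

Let $\mathcal C\subseteq\mathcal B$ be compact, convex and symmetric. Suppose that it lies in the unit ball of a $q$-Clarkson norm $\|\cdot\|_\circ$, defined on its span and lower semicontinuous on $\mathcal C$.

**Definition 2** (Dual averaging)**.** *The dual averaging sequence on $\mathcal C$ with horizon $n$, parameter $\kappa>0$ and increments $\xi_t\in\mathcal B^*$ is*

$$z_t:=\operatorname*{argmin}_{z\in\mathcal C}\Phi_t(z),\qquad \Phi_t(z):=2\kappa n^{1-1/q}\|z\|_\circ^q+\sum_{s<t}\langle\xi_s,z\rangle .$$

This is one member of the Unified Mirror Descent family. We need its standard analysis in a form that puts no bound on the increments.

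**Lemma 2.** *For every $u\in\mathcal C$,*

$$\sum_{t=1}^n\Big(\langle\xi_t,z_{t+1}-u\rangle+\kappa\|z_{t+1}-z_t\|_\circ\Big)\le4\kappa n^{1-1/q}.$$

*In particular, if $\|\cdot\|\le\kappa\|\cdot\|_\circ$, then $\mathcal V_n(\mathcal C)\le4\kappa n^{1-1/q}$.*

*Proof.* Put $\gamma=2\kappa n^{1-1/q}$ and $s_t=\frac12\|z_{t+1}-z_t\|_\circ$. Comparing $z_t$ with the midpoint of $z_t$ and $z_{t+1}$ gives $\Phi_t(z_{t+1})-\Phi_t(z_t)\ge\gamma s_t^q$. Hence

$$\Phi_{t+1}(z_{t+1})-\Phi_t(z_t)\ge\langle\xi_t,z_{t+1}\rangle+\gamma s_t^q .$$

Sum over $t$, and use $\Phi_1(z_1)=0$ and $\Phi_{n+1}(z_{n+1})\le\Phi_{n+1}(u)$. The left side of the claim is then at most

$$\gamma+2\kappa\sum_{t=1}^n\big(s_t-n^{1-1/q}s_t^q\big).$$

Each summand is at most $n^{-1/q}$, since it is negative when $s_t>n^{-1/q}$. For the last assertion, use $\langle\xi_t,z_t-z_{t+1}\rangle\le\kappa\|z_{t+1}-z_t\|_\circ$ when $\|\xi_t\|_*\le1$. □

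### 2.3 Independent sums and martingales

For a symmetric set $\mathcal C$, let

$$\operatorname{Rad}_m(\mathcal C):=\sup_{\|g_i\|_*\le1}\ \mathbb E\sup_{x\in\mathcal C}\frac1m\sum_{i=1}^mr_i\langle g_i,x\rangle .$$

**Proposition 3** (Theorem 4 in [SST11], after [ST10; RST10])**.** *We have*

$$n\operatorname{Rad}_n(\mathcal X)\le\mathcal V_n(\mathcal X)\le2\sup\ \mathbb E\max_{x\in\mathcal X}\sum_{i=1}^nr_i\langle g_i(r_{1:i-1}),x\rangle ,$$

*where the supremum is over all maps $g_i$ from $\{\pm1\}^{i-1}$ to the unit ball of $\mathcal B^*$.*

We also use four standard facts. See [Ver18] for the first three and [BEHW89] for the last.

- **(F1)** If $\hat g$ is the average of $m$ i.i.d. elements of the dual unit ball, then $\mathbb E\sup_{x\in\mathcal C}\langle\hat g-\mathbb E\hat g,x\rangle\le2\operatorname{Rad}_m(\mathcal C)$.
- **(F2)** For finite $A\subseteq[-1,1]^m$, we have $\mathbb E\max_{a\in A}\sum_ir_ia_i\le\sqrt{2m\log\#A}$.
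- **(F3)** If $A\subseteq\{0,1\}^m$ has VC dimension at most $1$, then $\mathbb E\max_{a\in A}|\sum_ir_ia_i|\le C\sqrt m$.
- **(F4)** Suppose a family of sets has at most $\Pi$ traces on any $2M$ points, and $M\ge8/\beta$. Then $M$ i.i.d. points miss some member of measure greater than $\beta$ with probability at most $2\Pi\,2^{-\beta M/2}$.

## 3 Smoothed Mirror Descent

In this section $\mathcal B=(\mathbb R^d,\|\cdot\|)$.

**Definition 3** (Noise)**.** *A $(\sigma,L)$-noise is a random vector $Z$ with $\|Z\|\le\sigma$ whose density $p$ satisfies*

$$\int|p(x+u)-p(x)|\,dx\le L|u|\qquad\text{for all }u\in\mathbb R^d .$$

**Lemma 4.** *Let $\sigma>0$.*

*(i) The space $\ell_\infty^d$ has a $(\sigma,\pi/\sigma)$-noise, whatever the dimension.*

*(ii) Suppose that $\|\cdot\|\le|\cdot|$, and that a standard Gaussian vector has expected norm at most $\Lambda$, where $\Lambda\ge1$. Then $\mathcal B$ has a $(\sigma,12\Lambda/\sigma)$-noise.*

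*Proof.* (i) Take independent coordinates with the $C^1$ density $\phi(s)=\sigma^{-1}\cos^2(\pi s/2\sigma)$ on $[-\sigma,\sigma]$. The variables $(\phi'/\phi)(Z_i)$ are independent, with mean $0$ and variance $\pi^2/\sigma^2$. Therefore

$$\int|\langle\nabla p,u\rangle|=\mathbb E\Big|\sum_iu_i\frac{\phi'}{\phi}(Z_i)\Big|\le\frac{\pi|u|}{\sigma}.$$

Integrate along the segment from $0$ to $u$.

(ii) Let $\varphi$ be the Gaussian density, and let $\chi(x)=\min\{1,(3-\|x\|/\Lambda)_+\}$. By Markov's inequality, $\int\varphi\chi\ge\frac12$. A shift by $u$ changes $\varphi$ by at most $|u|$ in $L_1$, and changes $\chi$ by at most $|u|$ uniformly. So the normalized density $\varphi\chi/\int\varphi\chi$ defines a $(3\Lambda,4)$-noise. Rescale it by $\sigma/(3\Lambda)$. □

Now let $\mathcal X=W+Y$. Here $W$ is compact, convex and symmetric, with $|w|\le R$ on $W$. The set $Y$ is either $\{0\}$ or the unit ball of a $q$-Clarkson norm $\|\cdot\|_\circ$.

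**Definition 4** (Smoothed Mirror Descent)**.** *Fix a $(\sigma,L)$-noise and integers $k,m\ge1$. Run two dual averaging sequences with horizon $k$:*

- *$(z_t')$ on $W$, with norm $|\cdot|/R$ and parameter $4LR$;*
- *$(z''_t)$ on $Y$, with norm $\|\cdot\|_\circ$ and parameter $2k$. If $Y=\{0\}$, then $z_t''=0$.*

*Put $z_t=z'_t+z''_t$, $\alpha_t=2/(t+1)$ and $x_0=0$. For $t\in[k]$:*

*(i) Set $y_t=(1-\alpha_t)x_{t-1}+\alpha_tz_t$.*

*(ii) Query $y_t+Z$ for $m$ independent copies $Z$ of the noise. Let $\hat g_t$ be the average of the answers.*

*(iii) Give the increment $t\hat g_t$ to both sequences, and set $x_t=(1-\alpha_t)x_{t-1}+\alpha_tz_{t+1}$.*

*The output is $x_k$.*

The method makes $km$ queries, all within distance $\sigma$ of $\mathcal X$.

## 4 Main results

**Theorem 5.** *For every $D\ge1$ there are a finite set $V$ and a symmetric polytope $\mathcal T_D$ in the unit ball of $\ell_\infty(V)$ such that, for all $0<\varepsilon\le1/8$,*

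$$D\le N_{\rm det}(\mathcal T_D,\varepsilon)\le N_{\rm on}(\mathcal T_D,\varepsilon)\le\lceil16D/\varepsilon^2\rceil,\qquad N_{\rm sto}(\mathcal T_D,\varepsilon)\le C\,D^{1/3}\varepsilon^{-10/3}.$$

The lower bound covers Unified Mirror Descent with every regularizer and every choice of step sizes. An exact subgradient is a valid stochastic answer, so all these methods are polynomially suboptimal for stochastic optimization too.

The converse holds in every geometry, with no logarithmic loss in the complexity.

**Theorem 6.** *For every $\mathcal B$, every $\mathcal X$ and every $0<\varepsilon\le1/16$,*

$$N_{\rm on}(\mathcal X,32\varepsilon)\le C\,\varepsilon^{-3}\log(1/\varepsilon)\ N_{\rm ran}(\mathcal X,\varepsilon)^3 .$$

By (1), at fixed accuracy each of the four complexities is at most cubic in any other, up to the factor $32$ in $\varepsilon$. The exponent $3$ is attained: for fixed $\varepsilon\le1/256$, the set $\mathcal T_D$ has

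$$N_{\rm det}\asymp N_{\rm on}\asymp D,\qquad N_{\rm ran}\asymp N_{\rm sto}\asymp D^{1/3}.$$

In infinite dimension, randomization changes the exponent of the rate of convergence.

**Corollary 7.** *For every $q>4$ there is a compact, convex, symmetric set $\mathcal X_q\subseteq c_0$ such that, for $0<\varepsilon\le1/256$,*

$$c_q\varepsilon^{-q}\le N_{\rm det}\le N_{\rm on}\le C_q\varepsilon^{-q},\qquad c_q\varepsilon^{-q/3}\le N_{\rm ran}\le N_{\rm sto}\le C_q\varepsilon^{-(q+8)/3}.$$

A polynomial gap also occurs in the classical setting, where $\mathcal X$ is the whole unit ball and the queries must lie in it.

**Theorem 8.** *Let $\eta>0$. For all large $D$ there is a normed space of dimension $D^{10}$ whose unit ball $\mathcal X_D$ satisfies $N_{\rm det}(\mathcal X_D,1/8)\ge D$. On the other hand, for every $\varepsilon>0$ and all $D\ge D_0(\eta,\varepsilon)$,*

$$N_{\rm sto}(\mathcal X_D,\varepsilon)\le D^{2/3+\eta},$$

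*and this bound is achieved with all queries in $\mathcal X_D$.*

Finally, the independent and martingale averages do not determine the randomized complexity, even when taken together.

**Proposition 9.** *Let $D\ge4$, and let $\|x\|':=\max\{\|x\|_\infty,D^{-1/2}|x|\}$. Under both $\|\cdot\|_\infty$ and $\|\cdot\|'$, we have $\operatorname{Rad}_m(\mathcal T_D)\le Cm^{-1/2}$, and $N_{\rm det}$ and $N_{\rm on}$ obey the bounds of Theorem 5. Under $\|\cdot\|'$, however, $N_{\rm ran}(\mathcal T_D,1/8)\ge D$.*

### 4.1 Proofs of results

**Proposition 10.** *For every $f\in cvx$ and every stochastic oracle, Smoothed Mirror Descent has expected error at most*

$$2\sigma+\frac{32LR}{k^{3/2}}+\frac{16}{k^{1/q}}+4\operatorname{Rad}_m(\mathcal X).$$

*The third term is absent if $Y=\{0\}$.*

*Proof.* Let $F(x)=\mathbb Ef(x+Z)$. This function is convex and $1$-Lipschitz, and $|F-f|\le\sigma$. Let $\bar\xi(y)\in\partial f(y)$ be the mean answer at $y$, and put

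$$g(x)=\int\bar\xi(y)\,p(y-x)\,dy.$$

Then $g(x)\in\partial F(x)$ and $\|g(x)\|_*\le1$. Definition 3 gives $\|g(y+h)-g(y)\|_*\le L|h|$. Therefore

$$F(y+h)\le F(y)+\langle g(y+h),h\rangle\le F(y)+\langle g(y),h\rangle+L\,|h|\,\|h\|.\tag{2}$$

Only one factor of the remainder is Euclidean. This is the source of the cube root.

Write $g_t=g(y_t)$, $\Delta'_t=z'_{t+1}-z'_t$ and $\Delta''_t=z''_{t+1}-z''_t$, so that $x_t-y_t=\alpha_t(\Delta'_t+\Delta''_t)$. Both $W$ and $Y$ lie in the unit ball. Hence $\|\Delta'_t\|\le2$ and $\|\Delta_t''\|\le\|\Delta_t''\|_\circ$. Apply (2) to the step $\alpha_t\Delta'_t$, and the Lipschitz property to the step $\alpha_t\Delta''_t$:

$$F(x_t)\le F(y_t)+\langle g_t,x_t-y_t\rangle+2L\alpha_t^2|\Delta'_t|+2\alpha_t\|\Delta''_t\|_\circ .$$

Multiply by $A_t=t(t+1)/2$, and note that $A_t\alpha_t=t$, $A_t(1-\alpha_t)=A_{t-1}$ and $A_t\alpha_t^2\le2$. Let $u$ minimize $f$ on $\mathcal X$. The subgradient inequality at $y_t$, applied to $x_{t-1}$ and to $u$, gives

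$$A_tF(x_t)\le A_{t-1}F(x_{t-1})+tF(u)+t\langle g_t,z_{t+1}-u\rangle+4L|\Delta'_t|+2k\|\Delta''_t\|_\circ .$$

Sum over $t$. Write $u=u'+u''$ with $u'\in W$ and $u''\in Y$, and apply Lemma 2 to each sequence:

$$A_k\big(F(x_k)-F(u)\big)\le16LR\sqrt k+8k^{2-1/q}+\sum_{t=1}^kt\langle g_t-\hat g_t,z_{t+1}-u\rangle .$$

Given the earlier rounds, $\hat g_t$ is an average of $m$ i.i.d. vectors with mean $g_t$. Since $z_{t+1}-u\in2\mathcal X$, fact (F1) bounds the expectation of the last sum by $4A_k\operatorname{Rad}_m(\mathcal X)$. Divide by $A_k\ge k^2/2$ and use $|F-f|\le\sigma$. □

*Proof of Theorem 5.* Take a rooted tree of depth $D$ in which each internal node has $M=(32D)^D+1$ children. Let $V$ be the set of nodes other than the root. For $v\in V$, let $w_v\in\{0,1\}^V$ be the indicator of the path from the root to $v$. Define

$$\mathcal T_D:=\operatorname{conv}\{\pm w_v:v\in V\}.$$

*Upper bounds.* The Euclidean radius of $\mathcal T_D$ is $R=\sqrt D$. Lemma 2, with norm $|\cdot|/R$ and $\kappa=R$, gives $\mathcal V_n\le4\sqrt{Dn}$. This proves the bound on $N_{\rm on}$.

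The paths form a family of VC dimension at most $1$. Indeed, no path contains two incomparable nodes, and no path contains a node without its ancestors. By convexity, the supremum defining $\operatorname{Rad}_m$ is attained at signed coordinate functionals. So (F3) gives

$$\operatorname{Rad}_m(\mathcal T_D)\le Cm^{-1/2}.\tag{3}$$

Apply Proposition 10 with $W=\mathcal T_D$, $Y=\{0\}$, $\sigma=\varepsilon/4$ and the noise of Lemma 4(i). The error is at most $\varepsilon$ for

$$k=\big\lceil(512\pi R/\varepsilon^2)^{2/3}\big\rceil,\qquad m=\lceil C/\varepsilon^2\rceil .\tag{4}$$

The number of queries is $km\le CD^{1/3}\varepsilon^{-10/3}$.

*Lower bound.* Consider a deterministic learner with queries $x_1,\dots,x_{D-1}$, and call its output $x_D$. Put $\delta=1/(4D)$, and let $v_0$ be the root. Once $x_t$ is known, choose distinct children $u_t,v_t$ of $v_{t-1}$ such that

$$|x_s(u_t)-x_s(v_t)|<\delta\qquad\text{for all }s\le t\text{ with }\|x_s\|<4.\tag{5}$$

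They exist by the pigeonhole principle, because $[-4,4)$ splits into $32D$ half-open intervals of length $\delta$. Answer the query using

$$f_t(x)=\max\Big\{\|x\|-2,\ \max_{j\le t}\psi_j(x)\Big\},\qquad\psi_j(x)=\frac{x(u_j)-x(v_j)}2-j\delta .$$

We check that these are the true answers for $f=f_D\in cvx$. Let $t>s$. If $\|x_s\|\ge4$, then $\psi_t(x_s)<\|x_s\|/2\le\|x_s\|-2$. Otherwise (5) gives

$$\psi_t(x_s)<\delta/2-t\delta\le-\delta/2-s\delta<\psi_s(x_s).$$

In both cases $f=f_s$ near $x_s$, as required.

Now $f(x_D)\ge\psi_D(x_D)>-\frac14-\frac\delta2$, whereas $f(w_{v_D})=-\frac12-\delta$. The error exceeds $\frac14+\frac\delta2$. □

**Remark 1.** *One may require feasible queries in Theorem 5, at the price of letting the set depend on $\varepsilon$. Let $B$ be the unit ball, and replace $\mathcal T_D$ by $(1-\varepsilon)\mathcal T_D+\varepsilon B\supseteq\mathcal T_D$. The deterministic lower bound is unchanged. The method, run on $(1-\varepsilon)\mathcal T_D$, makes feasible queries and has error at most $2\varepsilon$.*

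For Theorem 6 we hide a martingale in a convex function. Let $g_i=g_i(r_{1:i-1})$, for $i\le kb$, take values in the dual unit ball. Form the block averages

$$G_j=\frac1b\sum_{(j-1)b<i\le jb}r_ig_i,\qquad j\in[k].$$

Fix $\delta>0$ and $K=2n+1$. For a set $J=\{j_1<\dots<j_K\}\subseteq[k]$, put

$$\psi_i(x)=\tfrac12\langle G_{j_i},x\rangle,\qquad f^J_l(x)=\max\Big\{\|x\|-2,\ \max_{i\le l}\big(\psi_i(x)-i\delta\big)\Big\},\qquad f^J=f^J_K .$$

The set $J$ that we eventually use depends on all the signs. We therefore need a probability bound that survives a union bound over $J$.

**Lemma 11.** *Let $\log2\le\lambda\le b\delta^2/16$. Fix $J$ and a deterministic learner with $n$ exact queries, and let $\hat x$ be its output on $f^J$. Then*

$$\mathbb P\big(f^J(\hat x)<-2K\delta\big)\le(4e^{-\lambda})^{n+1}.$$

*Proof.* Let $\mathcal F_i$ be generated by the signs up to the end of block $j_i$, with $\mathcal F_0$ trivial. Let $i_t$ be the largest $i$ with $\psi_i(x_t)-i\delta=f^J(x_t)$, or $0$ if there is none. Define

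$$\tau_0=0,\qquad\tau_t=\max\{\tau_{t-1}+1,\ i_t\},$$

and stop at the first $T$ for which $\tau_T=K$ or $T=n$. Then $f^J=f^J_{\tau_t}$ near $x_t$. Call $(\tau_1,\dots,\tau_T)$ the *pattern* of the run. Put $l_t=\tau_t-\tau_{t-1}-1$, and pad with zeros to get a vector $l\in\mathbb Z_{\ge0}^n$. This vector determines the pattern. Write $\|l\|_1=\sum_tl_t$.

Fix a possible pattern. Let $x'_t$ be the queries made when the $s$-th query is answered using $f^J_{\tau_s}$, for each $s$. Then $x'_t$ is $\mathcal F_{\tau_{t-1}}$-measurable. It equals $x_t$ whenever the true run has this pattern.

In that case, each $t$ with $l_t\ge1$ has $\tau_t=i_t$. The piece of index $\tau_t$ is then at least as large at $x_t$ as both the norm term and the piece of index $\tau_{t-1}+1$. This gives

$$\|x'_t\|<4\qquad\text{and}\qquad\psi_{\tau_t}(x'_t)-\psi_{\tau_{t-1}+1}(x'_t)\ge l_t\delta .\tag{6}$$

The event (6) belongs to $\mathcal F_{\tau_t}$. Given $\mathcal F_{\tau_{t-1}}$ and $\|x'_t\|<4$, the difference in (6) is a sum of $2b$ martingale differences, each bounded by $2/b$. By Azuma's inequality, (6) has conditional probability at most $\exp(-bl_t^2\delta^2/16)\le e^{-\lambda l_t}$. So all these events occur together with probability at most $e^{-\lambda\|l\|_1}$.

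Patterns with $\tau_T=K$ have $\|l\|_1=K-T\ge n+1$. Since $\sum_l2^{-\|l\|_1}=2^n$, their total probability is at most

$$(2e^{-\lambda})^{n+1}2^n=\tfrac12(4e^{-\lambda})^{n+1}.$$

For any other pattern, $T=n$ and $\tau_n<K$. The simulated output $\hat x'\in\mathcal X$ and the events (6) are then $\mathcal F_{K-1}$-measurable. The inequality $f^J(\hat x')<-2K\delta$ forces $\psi_K(\hat x')<-K\delta$. By Azuma's inequality, this has conditional probability at most $\exp(-2bK^2\delta^2)\le e^{-\lambda(n+1)}$. These patterns therefore contribute at most $2^ne^{-\lambda(n+1)}\le\frac12(4e^{-\lambda})^{n+1}$. □

*Proof of Theorem 6.* We may assume that $n=N_{\rm ran}(\mathcal X,\varepsilon)$ is finite. Put

$$\rho=16\varepsilon,\quad K=2n+1,\quad k=K\Big\lceil\frac4\rho\Big\rceil,\quad\delta=\frac\rho{16K},\quad\lambda=2\log\frac{28}\rho,\quad b=\Big\lceil\frac{16\lambda}{\delta^2}\Big\rceil .$$

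Then $kb\le Cn^3\varepsilon^{-3}\log(1/\varepsilon)$. It suffices to show that $\mathcal V_{kb}(\mathcal X)\le2\rho kb$.

Suppose not. By Proposition 3 and the symmetry of $\mathcal X$, there are maps $g_i$ and a point $u\in\mathcal X$, depending on the signs, with

$$\mathbb E\,\frac1k\sum_{j=1}^k\langle G_j,u\rangle<-\rho .$$

Call $j$ *good* if $\langle G_j,u\rangle\le-\rho/2$. Since $|\langle G_j,u\rangle|\le1$, the expected fraction of good indices is at least $\rho/2$. Hence the event $\Omega$ that this fraction is at least $\rho/4$ has probability at least $\rho/4$. On $\Omega$, let $J^*$ consist of the first $K$ good indices. Then $f^{J^*}(u)\le-\rho/4$.

Fix a deterministic learner with $n$ queries. We have $\binom kK\le(5e/\rho)^K\le(14/\rho)^{2n+1}$ and $4e^{-\lambda}=(\rho/14)^2$. By Lemma 11, the probability that the learner reaches a value below $-2K\delta=-\rho/8$ on at least one $f^J$ is at most $\rho/14$.

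Conditionally on $\Omega$, its error on $f^{J^*}$ is therefore at least $\rho/8$ with probability at least $5/7$. So its expected error is at least $5\rho/56>\varepsilon$. The conditional law of $f^{J^*}$ is finitely supported and does not depend on the learner. Averaging over a randomized learner's coins contradicts the choice of $n$. □

*Proof of Corollary 7.* Place the sets $\mathcal T_D$, for $D=1,2,4,\dots$, on disjoint blocks of coordinates of $c_0$. Let $\mathcal X_q$ be the closed convex hull of $\bigcup_DD^{-1/q}\mathcal T_D$. It is compact, being the closed convex hull of a null sequence. It lies in the unit ball of $\ell_q$, so Lemma 2 gives $\mathcal V_n\le4n^{1-1/q}$ and $N_{\rm on}\le C_q\varepsilon^{-q}$.

Let $P$ be the coordinate projection onto the finitely many blocks with $D^{-1/q}>\varepsilon/2$. It maps $\mathcal X_q$ into itself and moves each point by at most $\varepsilon/2$. So it suffices to minimize over $W=P\mathcal X_q$ to accuracy $\varepsilon/2$, working in the range of $P$. The Euclidean radius of $W$ is $R\le(2/\varepsilon)^{q/2-1}$. The bound (3) holds for $W$, since the paths of a forest also have VC dimension at most $1$. By (4),

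$$N_{\rm sto}\le CR^{2/3}\varepsilon^{-10/3}\le C_q\varepsilon^{-(q+8)/3}.$$

For the lower bounds, take the largest $D$ in the list with $s:=D^{-1/q}\ge256\varepsilon$. Then $D\ge c_q\varepsilon^{-q}$. The projection $P_D$ onto its block maps $\mathcal X_q$ onto $s\mathcal T_D$. Minimizing $x\mapsto sf(P_Dx/s)$ over $\mathcal X_q$ to accuracy $\varepsilon$ therefore minimizes $f$ over $\mathcal T_D$ to accuracy $1/256$. By Theorems 5 and 6, this needs $D$ deterministic queries, or $cD^{1/3}$ randomized ones. □

The noise in Theorem 5 fills a cube of huge dimension. A unit ball containing such a cube would have large Rademacher averages. For Theorem 8 we therefore embed the tree in polynomial dimension, and replace the cube by a uniformly convex body.

**Lemma 12.** *Let $D$ be large, $d=D^{10}$ and $\mu=1/(2D^4)$. Consider the tree of depth $D$ with $M=D^{13}$ children per internal node. There are unit vectors $a_v\in\mathbb R^d$, indexed by the nodes other than the root, such that:*

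*(i) $|\langle a_u,a_v\rangle|\le\mu$ whenever $u\ne v$.*

*(ii) Let $H$ be an intersection of at most $D$ closed half-spaces, with normalized spherical measure $\nu(H)\ge1/(2D)$. Then every internal node has a child $v$ with $a_v\in H$.*

*Proof.* Choose the $a_v$ independently with law $\nu$. There are $\exp(O(D\log D))$ nodes. A given pair violates (i) with probability at most $2e^{-d\mu^2/2}=2e^{-D^2/8}$.

The sets $H$ have at most $(2M+1)^{(d+1)D}=\exp(O(D^{11}\log D))$ traces on $2M$ points. By (F4) with $\beta=1/(4D)$, a given node violates (ii) with probability at most $\exp(O(D^{11}\log D))\,2^{-D^{12}/8}$. A union bound finishes the proof. □

*Proof of Theorem 8.* Fix $q>\max\{2,7/\eta\}$, and take the vectors of Lemma 12. Let $w_v$ be the sum of the $a_u$ along the path to $v$, with $w_{\rm root}=0$. Then $|w_v|^2\le D+D^2\mu\le2D$.

Let $W=\operatorname{conv}\{\pm w_v\}$, and let $Y$ be the unit ball of the norm $\|\cdot\|_\circ$ of Lemma 1. Define $\|\cdot\|$ to be the norm with unit ball

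$$\mathcal X_D:=W+Y .$$

Then $\|\cdot\|\le\|\cdot\|_\circ\le|\cdot|$. Also $|\langle a_v,\cdot\rangle|$ is at most $1+D\mu$ on $W$ and at most $1$ on $Y$, so $\|a_v\|_*\le3$.

*Rademacher averages.* Let $\|g_i\|_*\le1$ for $i\le m$. Then $|g_i|\le1$ and $|\langle g_i,w_v\rangle|\le1$. Suppose that $h$ nodes satisfy $|\langle g_i,a_v\rangle|\ge D^{-2}$ for a given $i$. Summing their vectors with suitable signs gives $h^2D^{-4}\le h+h^2\mu$, so $h\le2D^4$.

Call a node *heavy* if it satisfies this inequality for some $i$. There are at most $2mD^4$ heavy nodes. Let $\bar v$ be the deepest heavy node on the path to $v$, or the root if there is none. Then $|\langle g_i,w_v-w_{\bar v}\rangle|\le1/D$ for all $i$. We apply (F2) to the points $\pm w_{\bar v}$, and Lemma 2 and Proposition 3 to $Y$:

$$\operatorname{Rad}_m(\mathcal X_D)\le\frac1D+\sqrt{\frac{2\log(4mD^4+1)}m}+\frac4{m^{1/q}} .\tag{7}$$

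*Upper bound.* There are $\exp(O(D\log D))$ unit vectors $a_v$, so a standard Gaussian vector has expected $\|\cdot\|_0$-norm at most $C\sqrt{D\log D}$. By Lemma 1, Lemma 4(ii) applies with

$$\Lambda=CD^{10/q}\sqrt{D\log D}.$$

Take $\sigma=\varepsilon/8$ and $R=\sqrt{2D}$. For large $D$, Proposition 10 and (7) give error at most $\varepsilon/2$ with

$$k\le C_{q,\varepsilon}\big(D^{1+10/q}\sqrt{\log D}\big)^{2/3},\qquad m\le C_{q,\varepsilon}\log D .$$

Since $20/(3q)<\eta$, we have $km\le D^{2/3+\eta}$ for large $D$.

These queries lie in $(1+\sigma)\mathcal X_D$. To make them feasible, run the method on $x\mapsto(1+\sigma)f(x/(1+\sigma))$ and divide its output by $1+\sigma$. This adds at most $\sigma$ to the error.

*Lower bound.* As before, let $x_1,\dots,x_{D-1}$ be the queries of a deterministic learner, and let $x_D$ be its output. Let $S_0$ be the sphere. Once $x_t$ is known, put $e_t=x_t$, or let $e_t$ be any unit vector if $x_t=0$. Hyperplanes are $\nu$-null, so we can choose $\theta_t$ such that

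$$H_t:=S_{t-1}\cap\{a:\langle a,e_t\rangle\ge\theta_t\}\qquad\text{has}\qquad\nu(H_t)=\frac1{2D}.$$

Put $S_t=S_{t-1}\cap\{a:\langle a,e_t\rangle\le\theta_t\}$. Then $\nu(S_t)=1-t/(2D)\ge\frac12$, which forces $\theta_t\ge0$. By Lemma 12(ii), starting from the root $v_0$, we can choose a child $v_t$ of $v_{t-1}$ with $a_{v_t}\in H_t$. Answer the query using

$$f_t=\max_{j\le t}\psi_j,\qquad\psi_j(x)=\frac13\langle a_{v_j},x\rangle-\frac j{10D}.$$

For $t>s$ we have $a_{v_t}\in S_s$ and $a_{v_s}\in H_s$, so $\psi_t(x_s)<\psi_s(x_s)$. Thus $f=f_D\in cvx$ agrees with $f_s$ near $x_s$, and the answers are the true ones for $f$. Finally,

$$f(x_D)\ge\psi_D(x_D)\ge-\tfrac1{10},\qquad f(-w_{v_D})\le-\tfrac13(1-D\mu)\le-\tfrac14 .$$

The error is at least $3/20>1/8$. □

*Proof of Proposition 9.* We have $\|\cdot\|_\infty\le\|\cdot\|'\le|\cdot|$, and $\mathcal T_D$ lies in the unit ball of $\|\cdot\|'$. So the bounds on $N_{\rm det}$ and $N_{\rm on}$ carry over. An element of the new dual ball is a sum $g'+g''$ with $\|g'\|_1\le1$ and $|g''|\le D^{-1/2}$. The first parts contribute at most $Cm^{-1/2}$ to $\operatorname{Rad}_m$, by (3). The second parts contribute at most $m^{-1/2}$, by Cauchy–Schwarz.

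Now repeat the construction in Theorem 5 with the norm $\|\cdot\|'$, but let $(u_t,v_t)$ be a uniformly random pair of distinct children of $v_{t-1}$. The law of $f_D$ does not depend on the learner. Fix a deterministic learner, and answer its $t$-th query using $f_t$. Then $x_s$ depends only on the pairs chosen before step $s$.

If $\|x_s\|'<4$, then $x_s$ has at most $1024D^3$ coordinates of modulus at least $\delta/2$. So (5) fails for some $t$ with probability at most $2048D^5/M\le\frac12$. When (5) holds for all $t$, the simulated run is the true run on $f_D$, and its error exceeds $\frac14+\frac\delta2$. The expected error is therefore at least $\frac18+\frac\delta4$. Averaging over coins extends this to randomized learners. □

## 5 Conclusion

At fixed accuracy, the online value controls the randomized and stochastic first-order complexities up to a cube, and no better. The examples use a gap between independent sums and martingales. Small Rademacher averages make a smoothed gradient cheap to estimate. Long martingales make the online problem hard, and the same trees defeat every deterministic method. Thus the universality of mirror descent for online learning does not extend to optimization, even on unit balls.

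### 5.1 Future Work

We have not determined the dependence on the accuracy. The randomized exponent of $\mathcal X_q$ lies between $q/3$ and $(q+8)/3$. We also do not know whether $N_{\rm det}$ can be polynomially smaller than $N_{\rm on}$ at fixed accuracy.

For unit balls, Theorems 6 and 8 place the largest exponent of separation between $3/2$ and $3$. We expect the lower value to be correct.

**Conjecture 1.** *There is a constant $C$ such that, for all $\varepsilon,\eta>0$, the unit ball $\mathcal X$ of every finite-dimensional normed space satisfies*

$$N_{\rm on}(\mathcal X,C\varepsilon)\le C_{\varepsilon,\eta}\,N_{\rm ran}(\mathcal X,\varepsilon)^{3/2+\eta}.$$

## References

[ABRT08] J. Abernethy, P. Bartlett, A. Rakhlin, and A. Tewari, *Optimal strategies and minimax lower bounds for online convex games*, COLT, 2008.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, *Learnability and the Vapnik–Chervonenkis dimension*, J. ACM **36** (1989).

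[BGMM26] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina, *The first-order oracle complexity of Lipschitz convex optimization in nondual settings*, arXiv:2609.20687, 2026.

[BGP17] G. Braun, C. Guzmán, and S. Pokutta, *Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory*, IEEE Trans. Inform. Theory **63** (2017).

[BJL+19] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, NeurIPS, 2019.

[BL76] J. Bergh and J. Löfström, *Interpolation spaces: An introduction*, Springer, 1976.

[dA08] A. d'Aspremont, *Smooth optimization with approximate gradient*, SIAM J. Optim. **19** (2008).

[DBW12] J. Duchi, P. Bartlett, and M. Wainwright, *Randomized smoothing for stochastic optimization*, SIAM J. Optim. **22** (2012).

[DG20] J. Diakonikolas and C. Guzmán, *Lower bounds for parallel and randomized convex optimization*, J. Mach. Learn. Res. **21** (2020).

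[JKL+23] M. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis, *Deterministic nonsmooth nonconvex optimization*, COLT, 2023.

[JKM20] A. Juditsky, J. Kwon, and E. Moulines, *Unifying mirror descent and dual averaging*, 2020.

[Lan12] G. Lan, *An optimal method for stochastic composite optimization*, Math. Program. **133** (2012).

[Mez] I. Meza Lopez, *Bandits and online optimization in infinite spaces. UMD spaces are UMD-learnable*, preprint.

[Nem94] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity **10** (1994).

[Nes05] Y. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program. **103** (2005).

[NY83] A. Nemirovski and D. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.

[Pis79] G. Pisier, *Some applications of the complex interpolation method to Banach lattices*, J. Analyse Math. **35** (1979).

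[RST10] A. Rakhlin, K. Sridharan, and A. Tewari, *Online learning: Random averages, combinatorial parameters, and learnability*, NeurIPS, 2010.

[Sri12] K. Sridharan, *Learning from an optimization viewpoint*, Ph.D. thesis, arXiv:1204.4145, 2012.

[SST11] N. Srebro, K. Sridharan, and A. Tewari, *On the universality of online mirror descent*, arXiv:1107.4080, 2011.

[ST10] K. Sridharan and A. Tewari, *Convex games in Banach spaces*, COLT, 2010.

[Ver18] R. Vershynin, *High-dimensional probability*, Cambridge University Press, 2018.

[WS16] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NeurIPS, 2016.
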